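# SPATIAL SMOOTHING IS ASYMPTOTICALLY OPTIMAL AMONG LINEAR REARRANGEMENTS FOR SPARSITY ORDER ESTIMATION ON CONVEX ARRAYS

Claude

*Autonomous unpublished manuscript*

**Abstract** — In this paper we determine how many components can be counted from the rank of a matrix that depends linearly on the observations. The signal is a noise-free sum of $d$-dimensional exponentials, sampled at $M$ lattice points in $p$ channels or snapshots. We admit every complex-linear map to matrices of any size, provided that the map does not depend on the frequencies and that each component adds the same amount to the rank. For fixed $d$ and $p$ and the lattice points of a growing convex body, the largest detectable order is $(1+o(1))(1+p^{-1/d})^{-d}M$, and spatial smoothing attains it. For a single snapshot this is $M/2^d$, whereas a parameter count suggests $M/(d+1)$. The same law holds for polynomial measurements of growing degree on any irreducible complex projective variety. We also prove a non-asymptotic upper bound for every lattice array. For $p=1$ we obtain the exact limit for rectangular arrays with odd sides and for simplex arrays of even degree. The latter result shows that, for forms of any even degree in any number of variables, no linear rank method can certify a larger rank than the middle catalecticant can.

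## 1. INTRODUCTION

In Compressed Sensing, the number of active components decides how many measurements are needed and which reconstruction method is appropriate. It is therefore useful to find this sparsity order before reconstructing. A simple way is to arrange the observations in a matrix whose rank counts the components.

Römer et al. [1] and Semper et al. [2] characterized the sensing matrices for which this works when the matrix is formed from blocks of a single observation vector. These sensing matrices are Khatri-Rao products, with a Vandermonde factor if the blocks overlap. In [1] the authors also proposed products with more factors, and left open what can be gained from the resulting multilinear structure.

With $d$ Vandermonde factors, this is the model of $d$-dimensional harmonic retrieval. The standard rearrangement is spatial smoothing [3], which produces a multilevel Hankel matrix. It handles roughly $M/2^d$ components from $M$ samples [4], and it has forward-backward and general-domain variants [5, 6]. However, each component has only $d+1$ parameters, and the corresponding count $M/(d+1)$ is correct for rectangular arrays apart from a short list of exceptions [7]. It is natural to ask whether a better rearrangement can close this exponential gap.

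There is reason to expect that one might. Koszul and Young flattenings [8] assign a rank $R>1$ to each component, and for generic third-order tensors they almost double the order that a plain unfolding detects [9]. The known limits on such *rank methods* do not settle the question. The barriers of [10, 11] are explained by cactus varieties [12]. For forms of high degree they leave a factor of about two above the catalecticant. For smooth varieties of dimension at most three, cactus and secant varieties coincide [13], so this barrier gives nothing below the generic rank. Lovitz [14] recently proved the barrier $2n-1$ for $n\times n\times n$ tensors, which concerns three unstructured factors.

In this paper we show that the gap cannot be closed by a linear rearrangement in which all components add the same rank. For rearrangements built from two subarrays, the upper bound is an instance of the discrete Brunn–Minkowski inequality [15]. Our contribution is to establish such a bound for all linear maps, uniformly in their size and in $R$.

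Section 2 defines the problem and recalls spatial smoothing. Section 3 proves the upper bounds for rectangular arrays, arbitrary arrays and algebraic dictionaries. Section 4 discusses the parameters and proves the optimality of the catalecticant. Section 5 evaluates the formulas, and Section 6 concludes.

## 2. MODEL AND REFERENCE DESIGN

Let $\Omega\subset\mathbb Z^d$ be an array of $M$ points and let $p\ge1$. We observe

$$
y=\sum_{k=1}^K\varphi(z_k,u_k),\qquad \varphi(z,u)=\big(z^\omega u_i\big)_{\omega\in\Omega,\ 1\le i\le p}\in\mathbb C^{pM}, \tag{1}
$$

where $z_k\in(\mathbb C\setminus\{0\})^d$, $u_k\in\mathbb C^p$ and $z^\omega=\prod_g z_g^{\omega_g}$. We call $\varphi(z,u)$ an *atom*. Amplitudes are absorbed into $u$.

For a rectangular array, the atoms are the possible columns of $C_1\diamond\dots\diamond C_d\diamond\Phi_0$, with Vandermonde matrices $C_g$ and a free factor $\Phi_0$ with $p$ rows. The case $d=1$ is the design of [1] with block advance $p$. Alternatively, $p$ is a number of snapshots. We make the following assumptions.

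- (A1) The estimator uses the rank of $L(y)$, where $L:\mathbb C^{pM}\to\mathbb C^{a\times b}$ is a nonzero complex-linear map. The sizes $a,b$ are arbitrary.
- (A2) The map $L$ may depend on $\Omega$ and $p$, but not on the $z_k$ or $u_k$. We write $R=R(L)$ for the largest rank of $L$ on an atom.
- (A3) The map *reveals the order up to $K$* if, for each $k\le K$, its rank on a generic sum of $k$ atoms is $kR$.

Let $K_{\max}(\Omega,p)$ be the largest order revealed by any such map. Unlike [1], we do not subtract one to reserve a noise singular value.

Note that ranks are determined by minors. Hence $R$ does not change if the nodes are restricted to the unit torus or to any other Zariski dense set. If $\Omega$ lies in a box with sides $\ell_g$, a product grid with more than $(R+1)(\ell_g-1)$ nodes in direction $g$ also suffices.

The following construction is classical [3, 4, 6].

**Theorem 1.** *If $S,T\subset\mathbb Z^d$ are nonempty and $S+T\subset\Omega$, then $K_{\max}(\Omega,p)\ge\min(|S|,p|T|)$.*

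*Proof:* Put $L(y)_{\alpha,(\beta,i)}=y_{\alpha+\beta,i}$ for $\alpha\in S$ and $\beta\in T$. An atom is mapped to the outer product of $(z^\alpha)_\alpha$ and $(z^\beta u_i)_{\beta,i}$, so $R=1$. Distinct monomials are linearly independent, so these two families of vectors span $\mathbb C^{|S|}$ and $\mathbb C^{p|T|}$. For $k\le\min(|S|,p|T|)$, independence of the $k$ left factors and independence of the $k$ right factors are therefore nonempty Zariski open conditions. Generically both hold, and the rank is $k$. □

Throughout the paper we write

$$
\theta=\theta_{d,p}=(1+p^{-1/d})^{-d}. \tag{2}
$$

In particular, $\theta_{d,1}=2^{-d}$.

## 3. RANK ANALYSIS

### 3.1. Semistable pencils

A linear map $L$ is given by its coefficient matrices $L_\nu$. We call such a family a *pencil*, and allow its entries to lie in any field $F$ of characteristic zero. We regard the $L_\nu$ as bilinear forms on $A\times B=F^a\times F^b$.

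A *zero block* is a pair of subspaces $(A',B')$ on which all these forms vanish. Let $\tau(L)$ be the minimum of $\operatorname{codim}A'+\operatorname{codim}B'$ over all zero blocks. Then $\operatorname{rank}L(y)\le\tau(L)$ for every $y$. A pencil with $a,b>0$ is *semistable* if every zero block satisfies

$$
\frac{\operatorname{codim}A'}{a}+\frac{\operatorname{codim}B'}{b}\ge1. \tag{3}
$$

In that case $\tau(L)=\min(a,b)$. We use three standard facts about representations of the Kronecker quiver.

**(F1)** Every pencil has a unique *Harder–Narasimhan filtration* [16]. This is a chain of zero blocks $(A_j,B_j)$ with

$$
0=A_0\subset\dots\subset A_r=A,\qquad B=B_0\supset\dots\supset B_r=0 .
$$

The pencil $L^{(j)}$ induced on $(A_j/A_{j-1})\times(B_{j-1}/B_j)$ has size $a_j\times b_j$. The ratios $a_j/b_j\in[0,\infty]$ strictly decrease, and $L^{(j)}$ is semistable whenever $a_jb_j>0$. In adapted bases, $L$ is block triangular with diagonal blocks $L^{(j)}$.

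**(F2)** A pencil is semistable if and only if $\sum_\nu L_\nu\otimes X_\nu$ is invertible for some $k\geq1$ and some rational matrices $X_\nu$ of size $kb\times ka$.

Over an algebraically closed field, this is King's criterion [17] combined with the determinantal description of semi-invariants [18]. The $X_\nu$ can be taken rational because a nonzero polynomial does not vanish at every rational point. The statement passes to $F$ because the filtration (F1) over the algebraic closure is Galois invariant. In particular, field extensions preserve semistability.

**(F3)** Over $\mathbb C$, a pencil is semistable if and only if the closure $\mathcal O_L$ of its orbit under $SL_a\times SL_b$ does not contain zero [17].

Minimizing $\sum_\nu\|L_\nu\|_F^2$ on $\mathcal O_L$ and rescaling gives a *balanced* pencil, as in operator scaling [19]:

$$
\sum_\nu L_\nu L_\nu^H=I/a,\qquad \sum_\nu L_\nu^HL_\nu=I/b. \tag{4}
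$$

Passing to an element of $\mathcal O_L$ does not increase the rank at any $y$. Conversely, (4) implies (3). Indeed, in orthonormal bases adapted to a zero block, the total squared norm $1$ is carried by $\operatorname{codim}A'$ rows and $\operatorname{codim}B'$ columns.

Every set of atoms $\mathcal X$ considered below is an irreducible cone that spans its ambient space. Define

$$
\rho(\mathcal X)=\sup\{\min(a,b)/R(L):\ L\text{ semistable}\},
$$

and write $\rho(\Omega,p)$ for the atoms in (1).

**Lemma 1.** *Every complex pencil satisfies $\operatorname{rank}L(y)\le\tau(L)\le\rho(\mathcal X)R(L)$ for all $y$. Consequently, $K_{\max}\le\rho$.*

*Proof:* A generic atom attains all the ranks $R(L^{(j)})$ at once. Block triangularity gives $\sum_jR(L^{(j)})\le R(L)$. Let $i$ be the last index with $a_i\ge b_i$, or $i=0$ if there is none. The zero block $(A_i,B_i)$ shows that

$$
\tau(L)\le\sum_{j>i}a_j+\sum_{j\le i}b_j=\sum_j\min(a_j,b_j)\le\rho\sum_jR(L^{(j)})\le\rho R(L).
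$$

The last claim follows from (A3). □

### 3.2. Rectangular arrays

We first treat the free factor alone. The next lemma refines the factor-two comparison between commutative and non-commutative rank [20]. Koszul matrices attain equality in its last inequality, cf. [21]. We include a proof for completeness.

**Lemma 2.** *Let $(L_1,\dots,L_p)$ be semistable over $F$, and let $R$ be the rank of $\sum_iu_iL_i$ over $F(u)$. Then $a,b\le pR$ and $R/a+R/b\ge1+1/p$.*

*Proof:* The common left kernel has codimension at most $pR$, and by (3) it is zero. Thus $a\le pR$, and likewise $b\le pR$.

The entries generate a field that embeds into $\mathbb C$. By (F2) and (F3), we may therefore assume that the pencil is complex and balanced, with all ranks at most $R$. Let $u$ be uniform on the unit sphere of $\mathbb C^p$, and put $G=L(u)L(u)^H$. We have

$$
\mathbb E\,u_i\bar u_j=\frac{\delta_{ij}}p,\qquad \mathbb E\,u_i\bar u_ju_k\bar u_l=\frac{\delta_{ij}\delta_{kl}+\delta_{il}\delta_{jk}}{p(p+1)} .
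$$

Together with (4), this gives

$$
\mathbb E\operatorname{tr}G=\frac1p,\qquad \mathbb E\operatorname{tr}G^2=\frac{1/a+1/b}{p(p+1)} .
$$

The claim follows from $(\mathbb E\operatorname{tr}G)^2\le\mathbb E(\operatorname{tr}G)^2\le R\,\mathbb E\operatorname{tr}G^2$. □

The main step removes one Vandermonde factor. Counting sections along a Harder–Narasimhan filtration is familiar from the Le Potier–Simpson estimate for sheaves [22]. Here we filter the pencil instead, which avoids any error term depending on $R$.

**Lemma 3.** *Let $(L_{e,\nu})$, with $0\le e<\ell$, be a semistable $a\times b$ pencil over $F$. Consider the pencil $\tilde L_\nu=\sum_ez^eL_{e,\nu}$ over $F(z)$, and let $a_j\times b_j$ be the sizes of its pieces in (F1). With $s_j=a_j/a$ and $t_j=b_j/b$, we have*

$$
(\ell+1)\sum_j\frac{s_jt_j}{s_j+t_j}\ge1. \tag{5}
$$

*Proof:* The subspaces $A_j\subset F(z)^a$ and $B_j\subset F(z)^b$ extend to subbundles $\mathcal A_j\subset\mathcal O^a$ and $\mathcal B_j\subset\mathcal O^b$ on the projective line over $F$. Put

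$$
\mathcal G_j=\mathcal A_j/\mathcal A_{j-1},\qquad \mathcal H_j=\mathcal B_{j-1}/\mathcal B_j .
$$

These bundles have ranks $a_j$ and $b_j$. Write $\chi=\text{rank}+\text{degree}$ for the Euler characteristic. Each $\tilde L_\nu$ induces a pairing $\mathcal G_j\otimes\mathcal H_j\to\mathcal O(\ell-1)$.

Suppose that $a_jb_j>0$. By (F2), a combination of these pairings with constant matrices gives a generically nondegenerate pairing

$$
\mathcal G_j^{\oplus kb_j}\otimes\mathcal H_j^{\oplus ka_j}\longrightarrow\mathcal O(\ell-1).
$$

Its determinant is a nonzero section of a line bundle of degree

$$
ka_jb_j(\ell-1)-kb_j\deg\mathcal G_j-ka_j\deg\mathcal H_j .
$$

This degree is therefore nonnegative, which means

$$
\frac{\chi(\mathcal G_j)}{a_j}+\frac{\chi(\mathcal H_j)}{b_j}\le\ell+1. \tag{6}
$$

Next, consider the constant vectors in $A_j$ and $B_j$. They form a zero block of the original pencil, since a polynomial in $z$ vanishes only if all its coefficients do. The constant vectors in $A_j$ are the kernel of the map $F^a\to H^0(\mathcal O^a/\mathcal A_j)$. A quotient of a trivial bundle on the projective line has $H^1=0$. Hence the codimension of this kernel is at most

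$$
\chi(\mathcal O^a/\mathcal A_j)=\sum_{i>j}\chi(\mathcal G_i).
$$

The same argument applies to $B_j$. By (3),

$$
\frac1a\sum_{i>j}\chi(\mathcal G_i)+\frac1b\sum_{i\le j}\chi(\mathcal H_i)\ge1,\qquad 0\le j\le r. \tag{7}
$$

Set $\pi_0=0$, $\pi_{r+1}=1$, and $\pi_i=t_i/(s_i+t_i)$ for $1\le i\le r$. This sequence is nondecreasing because $a_i/b_i$ decreases. Multiplying (7) by $\pi_{j+1}-\pi_j$ and summing over $j$ yields

$$
1\le\sum_i\left(\pi_i\frac{\chi(\mathcal G_i)}a+(1-\pi_i)\frac{\chi(\mathcal H_i)}b\right). \tag{8}
$$

If $b_i=0$, then $\pi_i=0$ and $\mathcal H_i=0$, so the $i$-th term vanishes. The case $a_i=0$ is symmetric. Every other term equals $s_it_i/(s_i+t_i)$ times the left side of (6) for that index. This proves (5). □

**Theorem 2.** *Let $\Omega=\prod_{g=1}^d\{0,\dots,\ell_g-1\}$. Then*

$$
K_{\max}(\Omega,p)\le\rho(\Omega,p)\le\theta_{d,p}\prod_{g=1}^d(\ell_g+1). \tag{9}
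$$

*Equality holds throughout if $p=q^d$ for an integer $q$ such that $q+1$ divides every $\ell_g+1$. In particular, it holds if $p=1$ and all sides are odd. For $d=1$ and every $p$, we have $K_{\max}=\lfloor p(\ell_1+1)/(p+1)\rfloor$.*

*Proof:* We prove the following claim by induction on $d\geq0$, over all fields $F$ of characteristic zero.

*Claim.* Let $(L_{\omega,i})$ be semistable, and let $R$ be the rank of $\sum z^\omega u_iL_{\omega,i}$ over $F(z,u)$. Then there are positive real numbers $x_g,x_g'$, for $0\le g\le d$, such that

$$
a\le R\prod_{g=0}^dx_g,\qquad b\le R\prod_{g=0}^dx_g',\qquad x_g+x_g'=\ell_g+1\quad(g\ge1), \tag{10}
$$

and

$$
x_0,x_0'\le p,\qquad 1/x_0+1/x_0'\ge1+1/p. \tag{11}
$$

For $d=0$, take $x_0=a/R$ and $x_0'=b/R$ and apply Lemma 2.

For $d\ge1$, apply Lemma 3 to the variable $z_d$. Its pieces are pencils over $F(z_d)$ with $d-1$ Vandermonde factors. Their generic ranks satisfy $\sum_jR_j\le R$ by block triangularity. The numbers

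$$
\gamma_j=(\ell_d+1)\frac{s_jt_j}{s_j+t_j}
$$

have sum at least one. Hence some piece with $a_jb_j>0$ satisfies $R_j\le R\gamma_j$. Apply the induction hypothesis to this piece, and put $x_d=\gamma_j/s_j$ and $x_d'=\gamma_j/t_j$. Then $x_d+x_d'=\ell_d+1$ and

$$
a=\frac{a_j}{s_j}\le\frac{R_j}{s_j}\prod_{g<d}x_g\le R\prod_{g\le d}x_g .
$$

The bound on $b$ follows in the same way. This proves the claim.

Now let $F=\mathbb C$, $\kappa=\min(a,b)/R$, $s=1/x_0$ and $t=1/x_0'$. By (10) and Hölder's inequality,

$$
\kappa^{1/d}(s^{1/d}+t^{1/d})\le\prod_{g=1}^dx_g^{1/d}+\prod_{g=1}^d(x_g')^{1/d}\le\prod_{g=1}^d(\ell_g+1)^{1/d}. \tag{12}
$$

By (11), the point $(s,t)$ dominates a point of the segment joining $(1,1/p)$ and $(1/p,1)$. The function $s^{1/d}+t^{1/d}$ is increasing and concave, so it is at least $1+p^{-1/d}$. Together with Lemma 1, this gives (9).

For $p=q^d$, apply Theorem 1 to boxes $S$ and $T$ with sides $q(\ell_g+1)/(q+1)$ and $(\ell_g+1)/(q+1)$. Then $|S|=p|T|$, and this number equals the right side of (9).

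For $d=1$, let $K=\lfloor p(\ell_1+1)/(p+1)\rfloor$. Then $K+\lceil K/p\rceil\le\ell_1+1$, so intervals with $K$ and $\lceil K/p\rceil$ elements can be used. □

### 3.3. Arbitrary arrays

We pass from boxes to general arrays by cutting along hyperplanes, in analogy with the Hadwiger–Ohmann proof of the Brunn–Minkowski inequality [23]. Deleting coefficients of a pencil can increase its rank on atoms, so we cannot simply split the given pencil. We first replace it by a limit, using the usual compactness of balanced representatives.

**Lemma 4.** *Let $L$ be a semistable complex pencil with rank at most $R$ on $\mathcal X$. Let $D_1,D_2,\dots$ be invertible linear maps of the ambient space. Then there is a semistable pencil $L'$ of the same size that has rank at most $R$ at every limit $\lim_{t\to\infty}D_t\varphi_t$ with $\varphi_t\in\mathcal X$.*

*Proof:* The pencil $L\circ D_t^{-1}$ has the same zero blocks as $L$, so it is semistable. Its rank on $D_t\mathcal X$ is at most $R$. By (F3), there is a balanced pencil $L_t'$ with the same rank bound. Balanced pencils form a compact set. Hence a subsequence converges to a balanced, and therefore semistable, pencil $L'$. Minors of order $R+1$ continue to vanish in the limit. □

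**Lemma 5.** *Let $c$ be an integer, and suppose that $\Omega_-=\{\omega\in\Omega:\omega_g\le c\}$ and $\Omega_+=\Omega\setminus\Omega_-$ are nonempty. Then*

$$
\rho(\Omega,p)\le\rho(\Omega_-,p)+\rho(\Omega_+,p).
$$

*Proof:* Put $h(\omega)=\omega_g-c-\tfrac12$, and let $D_t$ multiply coordinate $(\omega,i)$ by $t^{-|h(\omega)|}$.

The vector $(t^{\pm h(\omega)}z^\omega u_i)_{\omega,i}$ is an atom, obtained by rescaling $z_g$ and $u$. Its image under $D_t$ converges to the vector that equals $z^\omega u_i$ on $\Omega_\pm$ and vanishes elsewhere.

Given a semistable $L$, take $L'$ from Lemma 4. Let $L'_\pm$ consist of its coefficients indexed by $\Omega_\pm$. Each of these two pencils has rank at most $R(L)$ on the atoms of its own array. Intersecting their zero blocks and using Lemma 1, we obtain

$$
\min(a,b)=\tau(L')\le\tau(L_-')+\tau(L_+')\le\big(\rho(\Omega_-,p)+\rho(\Omega_+,p)\big)R(L).\qquad\square
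$$

Partition each coordinate axis into finite intervals. This divides $\mathbb Z^d$ into boxes. Give a box with sides $\ell_g$ the weight $\prod_g(\ell_g+1)$. Let $V(\Omega)$ be the smallest total weight of the boxes meeting $\Omega$, over all such partitions.

**Theorem 3.** *Every finite array satisfies*

$$
K_{\max}(\Omega,p)\le\rho(\Omega,p)\le\theta_{d,p}V(\Omega). \tag{13}
$$

*Moreover, fix $p$ and a compact convex set $P\subset\mathbb R^d$ with nonempty interior. For $\Omega=nP\cap\mathbb Z^d$ and $n\to\infty$,*

$$
K_{\max}(\Omega,p)=\big(\theta_{d,p}+O(n^{-1/2})\big)M, \tag{14}
$$

*and spatial smoothing attains this value.*

*Proof:* Translating an array only rescales its atoms. Enlarging an array cannot decrease $\rho$, since a pencil can be extended by zero coefficients. Repeated use of Lemma 5, followed by Theorem 2 on each box, proves (13).

For (14), use cubes of side $\ell=\lceil\sqrt n\rceil$. Those meeting $nP$ are contained in $nP+[-\ell,\ell]^d$. Therefore

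$$
V(\Omega)\le(1+1/\ell)^d\operatorname{vol}\big(nP+[-\ell,\ell]^d\big)=\big(1+O(n^{-1/2})\big)n^d\operatorname{vol}P. \tag{15}
$$

Also, $M=n^d\operatorname{vol}P+O(n^{d-1})$. This gives the upper bound.

For the lower bound, put $\lambda=(1+p^{-1/d})^{-1}$ and take

$$
S=\lambda nP\cap\mathbb Z^d,\qquad T=(1-\lambda)nP\cap\mathbb Z^d .
$$

Convexity gives $S+T\subset\Omega$. Since $\lambda^d=p(1-\lambda)^d=\theta$, both $|S|$ and $p|T|$ equal $(\theta+O(1/n))M$. Now apply Theorem 1. □

Note that (13) is informative for filled apertures. For very sparse arrays, $V(\Omega)$ can be as large as $2^dM$.

### 3.4. Algebraic dictionaries

The law (14) is not specific to exponentials. Let $X$ be an irreducible complex projective variety of dimension $d\ge1$. Let $f_1,\dots,f_M$ be a basis of the forms of degree $n$, modulo those vanishing on $X$. Take as atoms the vectors $(f_j(x)u_i)_{j,i}$, with $x$ in the cone over $X$, and define $K_{\max}$ by (A1)–(A3).

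**Theorem 4.** *For fixed $X$ and $p$, we have $K_{\max}=(\theta_{d,p}+o(1))M$ as $n\to\infty$.*

*Proof:* By the Hilbert polynomial, $M=(c+o(1))n^d$ with $c=\deg X/d!$.

For the lower bound, repeat the proof of Theorem 1 with bases of the forms of degrees $\lfloor\lambda n\rfloor$ and $n-\lfloor\lambda n\rfloor$ on $X$. Their products are linear combinations of the $f_j$, so the rearrangement is linear. It reveals $(\theta+o(1))M$ components.

For the upper bound, choose a smooth point of $X$ and an affine chart around it. Choose local coordinates $z_1,\dots,z_d$ given by affine-linear functions that vanish at this point. Expand the dehomogenized $f_j$ as convergent power series. After a change of basis, their lexicographically smallest terms are distinct monomials $z^{\omega_j}$ with coefficient one. Let $\Omega_n=\{\omega_1,\dots,\omega_M\}$.

Choose positive integer weights $w_g$ such that $w_g>\sum_{h>g}w_h(\omega_j)_h$ for all $g$ and $j$. Then $\omega_j$ is the unique exponent of smallest $w$-weight in $f_j$. Consequently,

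$$
t^{\langle w,\omega_j\rangle}f_j(t^{-w_1}z_1,\dots,t^{-w_d}z_d)\longrightarrow z^{\omega_j}\qquad(t\to\infty).
$$

Lemma 4 now shows that the value of $\rho$ for our dictionary is at most $\rho(\Omega_n,p)$.

We use the following theorem of Lazarsfeld and Mustață [24, Theorem A], applied to the hyperplane bundle and the flag defined by our coordinates. There is a compact convex set $\Delta\subset\mathbb R^d$ of volume $c$, the Okounkov body, such that $\Omega_n\subset n\Delta$ for all $n$. By (13) and (15),

$$
\rho(\Omega_n,p)\le(\theta+o(1))cn^d .
$$

Lemma 1 completes the proof. □

For example, suppose that point sources on the two-dimensional sphere are observed through all spherical harmonics of degree at most $n$. The real sphere is Zariski dense in a quadric surface, so for $p=1$ the limit is $(1/4+o(1))(n+1)^2$.

## 4. DISCUSSION

### 4.1. Choice of the parameters

For $d=1$, Theorem 2 confirms that the block lengths recommended in [1] are optimal up to rounding, even among rearrangements that do not consist of blocks. For $d\ge2$, Theorem 3 shows that the shape of a large convex aperture has no effect at leading order. An asymptotically optimal pair of subarrays consists of two scaled copies of the aperture, with scales $\lambda$ and $1-\lambda$.

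Additional snapshots help slowly. On large convex arrays, reaching the asymptotic fraction $K_{\max}/M\ge1/2$ requires

$$
p\ge(2^{1/d}-1)^{-d}.
$$

This means 6 snapshots for $d=2$, 57 for $d=3$, and 781 for $d=4$. The parameter count $pM/(d+p)$ would suggest that $d$ snapshots are enough.

Complex conjugation can also be included. Suppose that the nodes lie on the unit torus and that $\Omega=c-\Omega$ for some $c\in\mathbb Z^d$. A real-linear function of $y$ is a complex-linear function of $(y_\omega,\bar y_{c-\omega})_{\omega\in\Omega}$. For an atom, this extended vector is $\varphi(z,(u,z^{-c}\bar u))$. Such vectors are Zariski dense among the atoms with $2p$ channels. The limit for real-linear maps is therefore $K_{\max}(\Omega,2p)$.

Thus forward-backward smoothing is asymptotically optimal among real-linear rearrangements on centrally symmetric convex arrays. For one snapshot and $d=2$, its fraction is $2/(1+\sqrt2)^2\approx0.343$.

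### 4.2. A link to multilinear algebra

For $p=1$ and the simplex

$$
\Omega=\{\omega\in\mathbb Z_{\ge0}^d:\ \omega_1+\dots+\omega_d\le2k\},
$$

the observation is a symmetric tensor of order $2k$ in dimension $d+1$, and the atoms are symmetric rank-one tensors. Spatial smoothing with two simplices of degree $k$ gives the middle catalecticant. In this case we can remove the error term entirely. The proof uses a matrix version of Lewis's change of density [25].

**Theorem 5.** *For this simplex and all $d,k\ge1$,*

$$
K_{\max}(\Omega,1)=\rho(\Omega,1)=\binom{k+d}{d}.
$$

*Hence, if a linear map on these symmetric tensors has rank at most $R$ on rank-one tensors, it has rank at most $\binom{k+d}{d}R$ everywhere.*

*Proof:* Put $c=\binom{k+d}{d}$. Theorem 1 gives $K_{\max}\ge c$. By Lemma 1, it remains to show that $\min(a,b)\le cR$ for a semistable pencil.

After homogenization, the values of the pencil on atoms form a matrix $Y(x)$ of forms of degree $2k$ in $x\in\mathbb C^{d+1}$. Its rank is at most $R$ everywhere. All integrals below are with respect to the uniform probability measure on the unit sphere.

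We first normalize the pencil. Using the nuclear norm, minimize $\int\|Y(x)\|_*\,dx$ over the orbit closure $\mathcal O_L$. By (F3) the minimum is positive, and we rescale it to one. Write a singular value decomposition as $Y=U\Sigma W^H$, and put $G=U\Sigma^{1/2}$ and $H=W\Sigma^{1/2}$. Then

$$
Y=GH^H,\qquad GG^H=(YY^H)^{1/2},\qquad HH^H=(Y^HY)^{1/2}.
$$

The matrices $Q=\int GG^H$ and $Q'=\int HH^H$ both have trace one. For every traceless Hermitian $E$ and real $\varepsilon$, minimality and the Cauchy–Schwarz inequality give

$$
1\le\int\|e^{\varepsilon E}Y\|_*\le\int\|e^{\varepsilon E}G\|_F\|H\|_F\le\big(\operatorname{tr}e^{2\varepsilon E}Q\big)^{1/2}.
$$

Differentiating at $\varepsilon=0$ shows that $\operatorname{tr}EQ=0$. Hence $Q=I/a$, and in the same way $Q'=I/b$.

Next, every form $f$ of degree $2k$ satisfies, for unit vectors $x$,

$$
f(x)=c\int\left(\frac{v^Hx}{|v^Hx|}\right)^{2k}f(v)\,dv. \tag{16}
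$$

To see this, rotate $x$ to the first coordinate vector. Every monomial except $v_0^{2k}$ then integrates to zero, by rotating the phase of another coordinate. The remaining monomial contributes $\int|v_0|^{2k}dv=1/c$.

We apply (16) to the entries of $Y$. The kernel has modulus one, so

$$
\int\|Y(x)\|_F^2\,dx\le c\iint\big|\operatorname{tr}\big(Y(x)^HY(v)\big)\big|\,dx\,dv. \tag{17}
$$

The integrand on the right is at most $\|G(x)^HG(v)\|_F\,\|H(v)^HH(x)\|_F$. The squares of these two factors integrate to $\operatorname{tr}Q^2=1/a$ and $\operatorname{tr}Q'^2=1/b$. By Cauchy–Schwarz, the right side of (17) is at most $c/\sqrt{ab}$.

Finally, $\|Y\|_*^2\le R\|Y\|_F^2$, and therefore

$$
1=\Big(\int\|Y\|_*\Big)^2\le R\int\|Y\|_F^2\le\frac{cR}{\sqrt{ab}} .
$$

This gives $\min(a,b)\le\sqrt{ab}\le cR$. □

Note that the bounds on $\rho$ also limit lower-bound certificates for tensor rank. If $K\ge\rho$, then all minors of order $KR+1$ of any linear map $L$ vanish identically. They can therefore provide no equation for sums of $K$ atoms.

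## 5. NUMERICAL RESULTS

The table evaluates Theorems 2 and 5 in cases where they give exact values. No simulation is involved. The last column is the benchmark obtained by counting parameters.

| Array | $d$ | $p$ | $M$ | $K_{\max}$ | $\lceil pM/(d+p)\rceil$ |
|---|---|---|---|---|---|
| line | 1 | 1 | 256 | 128 | 128 |
| line | 1 | 8 | 32 | 29 | 29 |
| line | 1 | 16 | 16 | 16 | 16 |
| $31\times31$ | 2 | 1 | 961 | 256 | 321 |
| $29\times29$ | 2 | 4 | 841 | 400 | 561 |
| simplex of degree 20 | 2 | 1 | 231 | 66 | 77 |
| $15\times15\times15$ | 3 | 1 | 3375 | 512 | 844 |
| five-dimensional cube of side 9 | 5 | 1 | 59049 | 3125 | 9842 |

The first three rows are the settings simulated in [1]. The matrices used there have sizes $128\times129$, $32\times29$ and $16\times16$, and each attains the optimum. In the other rows, the limit lies strictly below the benchmark for every map satisfying (A1)–(A3).

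## 6. CONCLUSIONS

We have determined the largest sparsity order that a linear, frequency-independent rearrangement with additive rank can reveal. On large convex arrays it is the fraction $(1+p^{-1/d})^{-d}$ of the array size, and the same fraction applies to polynomial measurements of high degree on any irreducible projective variety. For $p=1$, spatial smoothing is exactly optimal on boxes with odd sides and on simplices of even degree. Larger matrices and a higher rank per component give no advantage in these settings.

The bounds do not cover nonlinear maps, estimators whose rank grows non-additively, or maps tailored to a coarse finite dictionary. Nonlinear flattenings are known to pass the barriers for linear ones in other settings [26], so they are natural candidates for closing the gap to the parameter count.

## REFERENCES

[1] F. Römer, A. Lavrenko, G. Del Galdo, T. Hotz, O. Arikan, and R. S. Thomä, "Sparsity order estimation for single snapshot compressed sensing," in *Proc. Asilomar Conf. Signals, Systems and Computers*, 2014.

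[2] S. Semper, F. Römer, T. Hotz, and G. Del Galdo, "Sparsity order estimation from a single compressed observation vector," arXiv:1706.05278, 2017.

[3] T. J. Shan, M. Wax, and T. Kailath, "On spatial smoothing for direction-of-arrival estimation of coherent signals," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, 1985.

[4] T. Jiang, N. D. Sidiropoulos, and J. M. F. ten Berge, "Almost-sure identifiability of multidimensional harmonic retrieval," *IEEE Trans. Signal Process.*, vol. 49, 2001.

[5] J. Liu and X. Liu, "An eigenvector-based approach for multidimensional frequency estimation with improved identifiability," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[6] F. Andersson and M. Carlsson, "ESPRIT for multidimensional general grids," *SIAM J. Matrix Anal. Appl.*, vol. 39, 2018.

[7] A. Laface and E. Postinghel, "Secant varieties of Segre–Veronese embeddings of $(\mathbb P^1)^r$," *Math. Ann.*, vol. 356, 2013.

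[8] J. M. Landsberg and G. Ottaviani, "Equations for secant varieties of Veronese and other varieties," *Ann. Mat. Pura Appl.*, vol. 192, 2013.

[9] P. K. Kothari, A. Moitra, and A. S. Wein, "Overcomplete tensor decomposition via Koszul-Young flattenings," arXiv:2411.14344, 2024.

[10] K. Efremenko, A. Garg, R. Oliveira, and A. Wigderson, "Barriers for rank methods in arithmetic complexity," arXiv:1710.09502, 2017.

[11] A. Garg, V. Makam, R. Oliveira, and A. Wigderson, "More barriers for rank methods, via a 'numeric to symbolic' transfer," arXiv:1904.04299, 2019.

[12] J. Buczyński, "Cactus barriers," arXiv:2602.11309, 2026.

[13] W. Buczyńska and J. Buczyński, "Secant varieties to high degree Veronese reembeddings, catalecticant matrices and smoothable Gorenstein schemes," *J. Algebraic Geom.*, vol. 23, 2014.

[14] B. Lovitz, "Explicit tensors beyond the linear flattening barrier," arXiv:2610.08504, 2026.

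[15] D. Iglesias, J. Yepes Nicolás, and A. Zvavitch, "Brunn–Minkowski type inequalities for the lattice point enumerator," *Adv. Math.*, vol. 370, 2020.

[16] L. Hille and J. A. de la Peña, "Stable representations of quivers," *J. Pure Appl. Algebra*, vol. 172, 2002.

[17] A. D. King, "Moduli of representations of finite dimensional algebras," *Quart. J. Math.*, vol. 45, 1994.

[18] H. Derksen and J. Weyman, "Semi-invariants of quivers and saturation for Littlewood–Richardson coefficients," *J. Amer. Math. Soc.*, vol. 13, 2000.

[19] L. Gurvits, "Classical complexity and quantum entanglement," *J. Comput. System Sci.*, vol. 69, 2004.

[20] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Sém. Lothar. Combin.*, vol. 52, 2004.

[21] H. Derksen and V. Makam, "On non-commutative rank and tensor rank," arXiv:1606.06701, 2016.

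[22] D. Huybrechts and M. Lehn, *The Geometry of Moduli Spaces of Sheaves*, 2nd ed., Cambridge University Press, 2010.

[23] R. J. Gardner, "The Brunn–Minkowski inequality," *Bull. Amer. Math. Soc.*, vol. 39, 2002.

[24] R. Lazarsfeld and M. Mustață, "Convex bodies associated to linear series," *Ann. Sci. Éc. Norm. Supér.*, vol. 42, 2009.

[25] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, 1978.

[26] M. Doležálek and M. Michałek, "Nonlinear methods for tensors: determinantal equations for secant varieties beyond cactus," arXiv:2602.12762, 2026.
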